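\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\W}{\bv{W}}
\newcommand{\Y}{\bv{Y}}
\newcommand{\y}{\bv{y}}
\newcommand{\p}{\bv{p}}
\newcommand{\ba}{\bv{a}}
\newcommand{\bh}{\bv{h}}
\newcommand{\vv}{\bv{v}}
\newcommand{\btau}{\bv{\tau}}
\newcommand{\bS}{\bv{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\Pow}{\operatorname{Pow}}
\newcommand{\MH}{\widetilde{MH}}
\newcommand{\LL}{\mathcal{L}}

\title{Higher-Order Power of the Cochran--Mantel--Haenszel Test and the Optimal Number of Blocks}
\author{Claude}
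\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Cochran--Mantel--Haenszel test under local alternatives when $2n$ subjects are randomized within blocks. To first order, all well-balanced block designs have the same power. We give expansions that separate them, uniformly over all partitions into blocks of even sizes. The distribution of the test statistic has an explicit oscillating term of order $n^{-1/2}$. In the nondegenerate case the remainder is $O(1/n)$, which cannot be improved. For the exact randomized version of the test we find the power up to $O(n^{-3/2})$. Under a common odds ratio this reduces the choice of design to one explicit criterion. With a single smooth and monotone covariate effect, the most powerful design has on the order of $n^{2/3}$ blocks, and we find the constant and the block sizes. Pairwise matching is then strictly suboptimal for all large $n$.
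\end{abstract}

\section{Background}\label{sec:intro}

Suppose that $2n$ subjects, whose covariates are available in advance, are to be divided between a treatment and a control, and that the response is binary. In a \emph{block design} the experimenter partitions the subjects into groups and treats a random half of each group. One extreme is a single block, the \emph{balanced complete randomization design} (BCRD). The other is $n$ blocks of size two, \emph{pairwise matching} (PM). The standard analysis is the test of \citet{Cochran1954} and \citet{Mantel1959}, abbreviated CMHT. We ask which partition gives this test the most power.

\citet[Theorem 3.1]{AKK2025} answered the question to first order. For $B$ blocks of equal size, they showed that the signed CMHT statistic converges under local alternatives to a normal law whose mean depends on the design only through a measure of imbalance. They require either $B/\sqrt n\to\infty$, or $B/\sqrt n\to0$ together with comparable within-block variances. All designs with vanishing imbalance share the best limit, so their theorem cannot choose among them. They also saw in simulations that power may peak before PM is reached, and they attributed this to a bias in the denominator of the statistic.

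Related work has widened the first-order theory. \citet{AKK2026} computed that bias for all balanced designs, and argued informally that the best block size is intermediate. \citet{Glimm2026} studied the CMHT under the null hypothesis of zero average effect. For stratified linear statistics, such as the numerator of the CMHT, \citet{Tuvaandorj2024} proved a central limit theorem and \citet{Tian2025} a Berry--Esseen bound of order $n^{-1/2}$, with no restriction on the number of strata. For estimation, \citet{Bai2022} proved that a matched-pair design is optimal among stratified designs. For testing, it is an old observation in normal theory that pairing costs degrees of freedom \citep[e.g.,][]{Martin1993}. To our knowledge, the optimal number of blocks for the CMHT has not been determined. A normal approximation cannot determine it, because the differences in power near the optimum turn out to be of order $n^{-4/3}$.

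Comparisons at this precision belong to the theory of deficiency \citep{Hodges1970}. We borrow from \citet{ABZ1976} and \citet{BZ1978} the plan of conditioning on the responses and expanding the conditional power. Binary responses add periodic terms. These are known for lattice sums \citep{Esseen1945}, the sign test \citep{Albers1974} and binomial intervals \citep{Brown2002}. The result closest to our first theorem is that of \citet{GZ2006}. They found an oscillating term of order $n^{-1/2}$ for a self-normalized sum of i.i.d.\ symmetric variables on $\{-1,0,1\}$, which corresponds to identical pairs under the null hypothesis. We treat every block design, heterogeneous subjects and local alternatives.

Section~\ref{sec:setup} describes the model and the tests. Section~\ref{sec:main} states the expansions, Section~\ref{sec:one} solves the design problem for one covariate, and Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Supporting Information.

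\section{Problem Setup}\label{sec:setup}

We use the model of \citet{AKK2025}, but allow unequal blocks. Put $N:=2n$. A design is a partition of $\{1,\ldots,N\}$ into blocks $I_1,\ldots,I_B$ of even sizes $m_1,\ldots,m_B$. The assignment $\W$ is uniform over the vectors in $\{-1,1\}^N$ that sum to zero in every block. Given $\W$, the responses $Y_i$ are independent Bernoulli variables, with success probability $p_{T,i}$ if $W_i=1$ and $p_{C,i}$ if $W_i=-1$. Write
\[
v_i:=\frac{p_{T,i}+p_{C,i}}2\in(0,1),\qquad \tau_i:=\frac{p_{T,i}-p_{C,i}}2,\qquad u_i:=v_i(1-v_i),\qquad U:=\sum_i u_i .
\]
The matrix $\bS:=\Var(\W)$ has unit diagonal. Its other entries are $-1/(m_b-1)$ within block $b$ and zero between blocks. In particular $\sum_{j\ne i}|\Sigma_{ij}|=1$, and the eigenvalues of $\bS$ lie in $[0,2]$. The signed CMHT statistic is
\[
\MH:=\frac{S}{\sqrt V},\qquad S:=\W^\top\Y,\qquad V:=\Y^\top\bS\Y,
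\]
with $0/0:=0$. Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Fix a level $\alpha\in(0,1)$ and set $z:=\Phi^{-1}(1-\alpha/2)$.

The \emph{asymptotic CMHT} rejects when $|\MH|>z$. The \emph{exact CMHT} \citep{Birch1964} refers $S$ to its conditional null distribution, and we randomize on the boundary of the rejection region. It can be written as follows. Let $J$ be uniform on $(-1,1)$ and let $\W'$ be a copy of $\W$, independent of each other and of the data. Let $c_t(\y)$ be the $\Phi(t)$-quantile of $\W'^\top\y+J$. The exact CMHT rejects when $S+J\notin[c_{-z}(\Y),c_z(\Y)]$. When $\btau=\bv0$ its size is exactly $\alpha$, for every $\vv$ and every design. We denote its power by $\Pow$.

Our alternatives satisfy, for a constant $M$,
\begin{equation}\label{eq:A}
|\tau_i|\le \frac{Mu_i}{\sqrt N}\quad\text{for all }i,\qquad\text{and}\qquad U\ge \frac NM .
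\end{equation}
The first condition says that each subject's log odds ratio is $O(N^{-1/2})$. Effects may vary in size and sign, and probabilities may approach 0 or 1. This condition is stronger than the requirement $\|\btau\|^2=o(N)$ of \citet{AKK2025}, under which the relative bias of $V$ can vanish arbitrarily slowly. On the other hand, we assume nothing about the design.

Throughout, $N$ is sufficiently large. This threshold, the constants $C$ and the constants in $O(\cdot)$ depend only on $M$ and $\alpha$ (and, in Section~\ref{sec:one}, on the covariate model). They never depend on the design.

\section{Main Results}\label{sec:main}

Let $\Delta:=\vv^\top\bS\vv$ be the \emph{imbalance} of the design. The mean and variance of $S$, and the noncentrality, are
\[
\mu:=\sum_i\tau_i,\qquad \sigma^2:=U+\Delta-\|\btau\|^2,\qquad \delta:=\mu/\sigma .
\]
In the notation of \citet{AKK2025}, $\sigma^2=2n\eta_n$ and the limit of $\delta$ is $c/\sqrt{\eta_\infty}$. We also need
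\[
\ell_i:=1-2v_i+2(\bS\vv)_i,\qquad Q:=\sum_{i\ne j}\Sigma_{ij}^2u_iu_j,\qquad s^2:=\sum_iu_i\ell_i^2+2Q,\qquad \omega:=\frac{s}{2\sigma}.
\]
Sums over $i\ne j$ run over ordered pairs. Here $s^2$ is the variance of $V$ when $\btau=\bv0$, and $\omega$ approximates the standard deviation of $\sqrt V$. Under \eqref{eq:A}, $\sigma^2$ is of exact order $N$, while $\delta$ and $\omega$ are bounded.

With $\{a\}$ the fractional part of $a$, define
\[
\psi(a):=\tfrac12-\{a\},\qquad \rho(a):=\{a\}(1-\{a\}),\qquad \Psi(a,w):=\E\,\psi(a+wZ).
\]
For $w\neq0$ we have $\Psi(a,w)=\sum_{k\ge1}e^{-2\pi^2k^2w^2}\sin(2\pi ka)/(\pi k)$.

\subsection{The Distribution of the Statistic}

\begin{theorem}\label{thm:cdf}
Assume \eqref{eq:A}. For every block design and every $|t|\le M$,
\[
\left|\PP(\MH\le t)-\Phi(t-\delta)-\frac{\varphi(t-\delta)}{\sigma}\,\Psi(t\sigma,t\omega)\right|
\le\frac{C}{\sqrt N}\min\left\{1,\ \frac1s,\ \frac{1+s}{d\sqrt N}\right\},
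\]
where $d$ is the distance from $t\sigma$ to the nearest integer. In particular, the remainder is $O(1/N)$ when $\omega$ is bounded away from zero.
\end{theorem}

The leading term gives the limit of \citet{AKK2025}, with no condition on the number, sizes or variances of the blocks. The order $1/N$ of the remainder is sharp. Indeed, take PM with $v_i=1/2$ and $\tau_i=0$, so that $\omega^2=1/8$, and let $k=\lfloor\sqrt{n/2}\rfloor$. Then $V$ is binomial$(n,1/2)$, and given $V$, $S$ is a sum of $V$ random signs. By the local limit theorem, $\PP(V=k^2,S=k)$ is of order $1/N$. So $\MH$ has an atom of at least this order at $t=1$, where the approximation is continuous.

Applying the theorem to $\btau$ and to $-\btau$ gives, with a remainder of the same order,
\begin{equation}\label{eq:nominal}
\PP(|\MH|>z)\approx\Pi(\delta)-\frac{\varphi(z-\delta)+\varphi(z+\delta)}{\sigma}\Psi(z\sigma,z\omega),
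\end{equation}
where $\Pi(\delta):=\Phi(\delta-z)+\Phi(-\delta-z)$ is the first-order power.

\begin{remark}
The oscillation is damped by $e^{-2\pi^2z^2\omega^2}$. For PM with $v_i=1/2$ and $\alpha=0.05$, we get $|\Psi|<10^{-4}$. For BCRD with average response probability $1/2+O(N^{-1/2})$, we get $s=O(1)$ and the damping disappears. For example, \eqref{eq:nominal} gives a size of about $0.059$ for BCRD when $N=48$ and $v_i=1/2$. This is consistent with the simulations of \citet{AKK2025}, which are centered at $1/2$ and show a serious size distortion only for BCRD.
\end{remark}

\subsection{Power at Exact Size}

The factor $\Psi$ in \eqref{eq:nominal} is also present under the null hypothesis. A design that gains power through it does so by exceeding the level. We therefore compare designs using the exact CMHT.

Let $\kappa_3,\kappa_4$ be the third and fourth cumulants of $S$, and put
\[
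\gamma_1:=\E V-\sigma^2,\qquad \gamma_2:=\frac{\Cov(S,V)}{2\sigma}.
\]
Formulas for these four quantities are given in Appendix~\ref{sec:calc}. Let $H_2(a):=a^2-1$ and $H_3(a):=a^3-3a$.

\begin{theorem}\label{thm:power}
Assume \eqref{eq:A}. For every block design,
\[
\Pow=\Pi(\delta)-\frac{\varphi(z-\delta)K(z)-\varphi(z+\delta)K(-z)}{\sigma^2}+O(N^{-3/2}),
\]
where
\begin{align*}
K(t):={}&\frac{t\gamma_1}2+t(t-\delta)\gamma_2-\frac{t\delta(3t-2\delta)}2\,\omega^2+\frac\delta2\left[\frac16+\E\rho(t\sigma+t\omega Z)\right]\\
&-\frac{\kappa_3}{6\sigma}H_2(t-\delta)+\frac{\kappa_4}{24\sigma^2}\big[H_3(t)-H_3(t-\delta)\big].
\end{align*}
\end{theorem}

The formula simplifies under a common odds ratio, the alternative for which the CMHT was devised. Define
\[
\omega_0^2:=\frac1{4U}\sum_iu_i(1-2v_i)^2,\qquad q:=\frac{Q}{2U},\qquad
\vartheta(a,y):=\sum_{k\in\mathbb Z}\frac1{\sqrt y}\,\varphi\!\left(\frac{a-k}{\sqrt y}\right).
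\]
The function $\vartheta$ is positive, and its average over a period in $a$ is one. The \emph{loss} of a design is
\begin{equation}\label{eq:loss}
\LL:=\Delta+\int_0^{z^2q}\vartheta\big(z\sqrt U,\ z^2\omega_0^2+y\big)\,dy .
\end{equation}
It depends on the design only through $\Delta$ and $q$. When the $v_i$ are bounded away from 0 and 1, $q$ is of exact order $B/N$.

\begin{theorem}\label{thm:loss}
Suppose that $\logit p_{T,i}-\logit p_{C,i}=2\beta$ for all $i$, with $1/M\le\sqrt N|\beta|\le M$, and that $U\ge N/M$. There is a number $a_N=O(1)$, the same for all block designs, such that
\[
\Pow=\Pi\!\left(\frac{\beta U}{\sqrt{U+\LL}}\right)+\frac{a_N}N+O\!\left(\frac{1+\Delta}{N^{3/2}}\right).
\]
If $\LL_{\min}$ is the smallest loss among block designs, then every most powerful block design has $\LL\le\LL_{\min}+C(1+\LL_{\min})/\sqrt N$.
\end{theorem}

\begin{remark}
The integral in \eqref{eq:loss} increases with $q$. This proves, for the exact test, the penalty on small blocks anticipated by \citet{AKK2025}. The bias $\gamma_1$ does not give its size, however. The bias contributes $z\delta^2q$ to $K(z)$, and the next two terms cancel this contribution. What remains is governed by $z^2q$, the variance that blocking adds to the random threshold $z\sqrt V$.
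\end{remark}

\begin{remark}\label{rem:many}
The penalty is bounded: $0<\LL-\Delta\le z^2/8+1/4$, which is about $0.73$ at $\alpha=0.05$. Hence a pairing with imbalance $\Delta$ is more powerful than every block design whose imbalance exceeds $\Delta+z^2/8+1/4+C(1+\Delta)/\sqrt N$.
\end{remark}

\section{One Covariate}\label{sec:one}

Let $0\le x_1\le\cdots\le x_N\le1$ be the covariate values, and suppose that
\begin{equation}\label{eq:model}
\logit\PP(Y_i=1\mid\W)=\lambda(x_i)+\beta W_i,\qquad \sqrt N\beta\to\beta_\infty\ne0,
\end{equation}
where $\lambda$ is continuously differentiable on $[0,1]$ and $\lambda'>0$. We assume that, for some $\epsilon_N\to0$,
\begin{equation}\label{eq:spacing}
|N(x_j-x_i)-(j-i)|\le\epsilon_N\,(j-i+N^{1/3})\qquad\text{for all }i<j.
\end{equation}
This holds for $x_i=i/N$. By Bernstein's inequality for exponential spacings, it also holds with probability tending to one for an ordered uniform sample.

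Put $f:=e^\lambda/(1+e^\lambda)$, $u:=f(1-f)$, $\bar u:=\int_0^1u$ and $\vartheta_N:=\vartheta(z\sqrt U,z^2\omega_0^2)$. The sequence $\vartheta_N$ need not converge, but it stays between two positive constants. Define
\begin{equation}\label{eq:mstar}
m^*(x):=\left(\frac{3z^2\vartheta_NN}{\bar u\,\lambda'(x)^2}\right)^{1/3}.
\end{equation}
We write $\sim$ when the ratio of two quantities tends to one.

\begin{theorem}\label{thm:opt}
Assume \eqref{eq:model} and \eqref{eq:spacing}.
\begin{enumerate}[(i)]
\item Any sequence of designs that maximize $\Pow$ over all block designs satisfies
\[
B\sim N^{2/3}\left(\frac{\bar u}{3z^2\vartheta_N}\right)^{1/3}\int_0^1\lambda'(x)^{2/3}dx .
\]
For all but $o(N)$ subjects $i$, the block containing $i$ has size $(1+o(1))\,m^*(x_i)$.
\item Cut the ordered subjects into consecutive blocks, giving a block that starts at $x$ the even size nearest to $m^*(x)$, and merge any remainder into the last block. The power of this design is within $o(N^{-4/3})$ of the maximum.
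\item Designs with bounded block sizes fall short of the maximum by at least a constant times $1/N$. For the pairing of consecutive subjects the shortfall is
\[
(1+o(1))\,\frac{\delta_\infty\Pi'(\delta_\infty)}{2\bar uN}\int_0^{z^2q_2}\vartheta\big(z\sqrt U,z^2\omega_0^2+y\big)\,dy,
\]
where $\delta_\infty:=\beta_\infty\sqrt{\bar u}$ and $q_2:=\int_0^1u^2/(2\bar u)$.
\end{enumerate}
\end{theorem}

Thus blocks should be smaller where the log odds change faster. If $\lambda$ is linear, the optimal blocks are asymptotically of equal size. For instance, $\lambda(x)=\sqrt{12}\,(x-1/2)$ describes a standardized uniform covariate with unit coefficient. At $\alpha=0.05$ we have $0.9<\vartheta_N<1.1$ for large $N$, and $m^*\approx(4.76\,\vartheta_NN)^{1/3}$. At $N=384$ this formula gives blocks of about 12 subjects.

\section{Discussion}\label{sec:disc}

Under a common odds ratio, a block design affects the exact CMHT through two costs: its imbalance, and the noise it adds to the critical value. With one covariate the two are of the same order when the block size is of order $n^{1/3}$. The gain over PM is of order $1/n$, so it is small in large trials. When pairing reduces the imbalance substantially, as one expects with many covariates, Remark~\ref{rem:many} supports the recommendation of PM by \citet{AKK2025}.

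Our ranking of designs concerns the exact randomized test. For the asymptotic test, differences of this size can be masked by the size error in \eqref{eq:nominal}. The rule \eqref{eq:mstar} also requires a working model for $\lambda$, although the exponent $1/3$ does not. Theorems~\ref{thm:cdf}--\ref{thm:loss} allow unbounded log odds and any number of covariates, whereas Theorem~\ref{thm:opt} does not. We have not treated unequal allocation or sequential enrollment.

\clearpage
\appendix
\section{Supporting Information}

\subsection{Moment Calculations}\label{sec:calc}

First let the $Y_i$ be independent with arbitrary success probabilities $p_i$. Put $\xi_i:=Y_i-p_i$, $u_i(\p):=p_i(1-p_i)$ and $\ell_i(\p):=1+2\sum_{j\ne i}\Sigma_{ij}p_j\in[-1,1]$. Since $Y_i^2=Y_i$,
\begin{equation}\label{eq:hoeff}
V=\nu(\p)+F_1+F_2,\qquad F_1:=\sum_i\ell_i(\p)\xi_i,\qquad F_2:=\sum_{i\ne j}\Sigma_{ij}\xi_i\xi_j,
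\end{equation}
where $\nu(\p):=\sum_ip_i+\sum_{i\ne j}\Sigma_{ij}p_ip_j$. The variables $F_1,F_2$ are centered and uncorrelated, so $V$ has variance
\[
s^2(\p):=\sum_iu_i(\p)\ell_i(\p)^2+2\sum_{i\ne j}\Sigma_{ij}^2u_i(\p)u_j(\p).
\]
At $\p=\vv$ we have $\ell_i(\vv)=\ell_i$, $\nu(\vv)=U+\Delta$ and $s(\vv)=s$.

In our model, given $\W$, we have $p_i=v_i+W_i\tau_i$. Write $\nu_W$ and $s_W$ for the corresponding mean and standard deviation of $V$. Then
\begin{gather*}
u_i(\p)=u_i-\tau_i^2+W_i\tau_i(1-2v_i),\qquad \ell_i(\p)=\ell_i+2\sum_{j\ne i}\Sigma_{ij}W_j\tau_j,\\
\nu_W=U+\Delta+\sum_i\ell_i\tau_iW_i+\sum_{i\ne j}\Sigma_{ij}\tau_i\tau_jW_iW_j .
\end{gather*}
The first sum in $\nu_W$ has variance at most $2\|\btau\|^2$, and the second is at most $\|\btau\|^2=O(1)$ in absolute value. By \eqref{eq:A}, $u_i(\p)=u_i(1+O(N^{-1/2}))$ and $\ell_i(\p)=\ell_i+O(N^{-1/2})$. Now $s(\p)$ is the Euclidean norm of the vector with entries $\sqrt{u_i(\p)}\,\ell_i(\p)$ and $\Sigma_{ij}\sqrt{2u_i(\p)u_j(\p)}$, and $\sum_{i\ne j}\Sigma_{ij}^2\le N$. Using the triangle inequality, we obtain
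\begin{equation}\label{eq:stable}
\E(\nu_W-\sigma^2)^2\le C,\qquad |s_W-s|\le C,\qquad \E(V-\sigma^2)^2=s^2+O(1+s).
\end{equation}

Next, $\E[S\mid\W]=\mu+\W^\top\vv$ and $\Cov(S,V\mid\W)=\sum_iW_iu_i(\p)\ell_i(\p)$. Odd moments of $\W$ vanish by symmetry. Therefore
\begin{equation}\label{eq:gammas}
\begin{aligned}
\gamma_1&=\|\btau\|^2+\sum_{i\ne j}\Sigma_{ij}^2\tau_i\tau_j,\\
2\sigma\gamma_2&=\sum_i\tau_i\ell_i\big[1-2v_i+(\bS\vv)_i\big]+2\sum_{i\ne j}\Sigma_{ij}^2(u_i-\tau_i^2)\tau_j .
\end{aligned}
\end{equation}
The first identity is Theorem 2 of \citet{AKK2026}.

Finally, let $g_r(p)$ be the $r$th cumulant of a Bernoulli$(p)$ variable. Given $\W$, the $r$th cumulant of $S$ is $\kappa_r^\circ+\W^\top\bh_r$, where
\[
\kappa_r^\circ:=\frac12\sum_i\big[g_r(p_{T,i})+(-1)^rg_r(p_{C,i})\big],\qquad h_{r,i}:=\frac12\big[g_r(p_{T,i})-(-1)^rg_r(p_{C,i})\big].
\]
Neither depends on the design, and $\bh_1=\vv$. The law of total cumulance gives $\Var S=\sigma^2$ and
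\begin{equation}\label{eq:kappas}
\kappa_3=\kappa_3^\circ+3\vv^\top\bS\bh_2,\qquad
\kappa_4=\kappa_4^\circ+4\vv^\top\bS\bh_3+3\bh_2^\top\bS\bh_2+\operatorname{cum}_4(\W^\top\vv).
\end{equation}
Here $\kappa_3^\circ=O(\sqrt N)$, $\kappa_4^\circ=O(N)$, $\|\bh_2\|=O(1)$ and $\|\bh_3\|=O(\sqrt N)$.

\subsection{Proofs of the Main Results}\label{sec:proofs}

The proofs rely on four lemmas, which are stated and proved in Appendix~\ref{sec:lemmas}. The idea is that, given $\Y$, the statistic $S$ is an affine function of a sum of independent Bernoulli variables, whatever the design. We expand its conditional distribution and then average over $\Y$.

Let $R:=\sum_iY_i$, and let $k_r$ be the $r$th cumulant of $S$ given $\Y$. Put
\[
A:=k_1-\mu,\qquad D:=\sqrt V-\sigma,\qquad G:=k_2-V .
\]
By Lemma~\ref{lem:cond}, $G$ is bounded, and $A$ and $D$ have bounded moments of every order. Hence the event $\mathcal E:=\{V\ge\sigma^2/2\}$ fails with probability $O(N^{-r})$ for each fixed $r$. Restricting any expectation below to $\mathcal E$ changes it by $O(N^{-2})$. We write $O_*(N^{-a})$ for a random variable bounded on $\mathcal E$ by $CN^{-a}(1+|A|+|D|)^C$. On $\mathcal E$, Lemma~\ref{lem:lattice} applies to the conditional law of $S$, with $j=R$. Also
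\begin{equation}\label{eq:ratio}
\frac{k_1}{\sqrt V}=\frac{\delta\sigma+A}{\sigma+D}=\delta+\frac{A-\delta D}\sigma-\frac{D(A-\delta D)}{\sigma^2}+O_*(N^{-3/2}).
\end{equation}

The identities $V-\sigma^2=2\sigma D+D^2$ and $\sigma^2=\E k_2+\E A^2$ give
\begin{equation}\label{eq:m1}
\E A=0,\qquad 2\sigma\E D=\gamma_1-\E D^2,\qquad \E G=-\gamma_1-\E A^2 .
\end{equation}
Moreover, with errors $O(N^{-1/2})$,
\begin{equation}\label{eq:m2}
\E D^2\approx\omega^2,\qquad \E AD\approx\gamma_2,\qquad \frac{\E k_3}\sigma\approx\frac{\kappa_3}\sigma-6\gamma_2,\qquad \frac{\E k_4}{\sigma^2}\approx\frac{\kappa_4}{\sigma^2}-12\omega^2 .
\end{equation}
The first two follow from $D=(V-\sigma^2-D^2)/(2\sigma)$, from \eqref{eq:stable}, and from $\E AV=\Cov(S,V)$. For the last two, use the law of total cumulance:
\begin{align*}
\kappa_3&=\E k_3+3\Cov(k_1,k_2)+\E A^3,\\
\kappa_4&=\E k_4+3\Var k_2+4\Cov(k_1,k_3)+6\Cov(A^2,k_2)+\operatorname{cum}_4(A).
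\end{align*}
Here $\Cov(k_1,k_2)=2\sigma\gamma_2+O(1)$ and $\Var k_2=s^2+O(\sqrt N)$. The last three terms of $\kappa_4$ are $O(\sqrt N)$ by Lemma~\ref{lem:cond}.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:cdf}.}
Put $\zeta:=t-\delta$. By \eqref{eq:ratio},
\[
\frac{t\sqrt V-k_1}{\sqrt{k_2}}=\zeta-\frac{A-\delta D}\sigma+O_*(N^{-1}).
\]
Lemma~\ref{lem:lattice}(ii) and Taylor's formula give
\[
\PP(S\le t\sqrt V\mid\Y)=\Phi(\zeta)+\frac{\varphi(\zeta)}\sigma\left[2\psi\!\left(\frac{t\sqrt V+R}2\right)-A+\delta D\right]+O_*(N^{-1}).
\]
Take expectations. By \eqref{eq:m1}, $\E A=0$ and $\E D=O(N^{-1/2})$. Lemma~\ref{lem:average}(ii) evaluates the periodic term. The error $O(1/N)$ is absorbed in the stated bound, because $s\le C\sqrt N$ and $d\le1/2$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:power}.}
Let $t=\pm z$, $\zeta:=t-\delta$ and $c:=c_t(\Y)$. It suffices to show that
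\begin{equation}\label{eq:goal}
\PP(S+J\le c)=\Phi(\zeta)+\varphi(\zeta)K(t)/\sigma^2+O(N^{-3/2}).
\end{equation}

We first expand $c$ on $\mathcal E$. The conditional null law of $S$ has cumulants $0,V,0,k_4^0$, and $k_4^0=k_4+O(1)$ by Lemma~\ref{lem:cond}. Lemma~\ref{lem:lattice}(i), applied to this law, gives $c/\sqrt V=t+O(1/N)$, so that $c=t\sqrt V+O(N^{-1/2})$. Since $\rho$ is Lipschitz, substituting this back into the same expansion yields
\[
\frac c{\sqrt V}=t+\frac{k_4H_3(t)}{24V^2}+\frac{tL}V+O(N^{-3/2}),\qquad L:=2\rho\!\left(\frac{t\sqrt V+R+1}2\right)-\frac16 .
\]
Combine this with \eqref{eq:ratio} and with $\sqrt{V/k_2}=1-G/(2\sigma^2)+O_*(N^{-3/2})$ to get
\[
\frac{c-k_1}{\sqrt{k_2}}=\zeta-\frac{A-\delta D}\sigma+\frac1{\sigma^2}\left[D(A-\delta D)-\frac{\zeta G}2+\frac{k_4H_3(t)}{24\sigma^2}+tL\right]+O_*(N^{-3/2}).
\]
Now apply Lemma~\ref{lem:lattice}(i) to the actual conditional law of $S$, and expand around $\zeta$:
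\begin{multline*}
\PP(S+J\le c\mid\Y)=\Phi(\zeta)+\frac{\varphi(\zeta)}{\sigma^2}\bigg[(D-\sigma)(A-\delta D)-\frac\zeta2\big(G+(A-\delta D)^2\big)\\
-\frac{k_3}{6\sigma}H_2(\zeta)+\frac{k_4}{24\sigma^2}\big(H_3(t)-H_3(\zeta)\big)+\delta L\bigg]+O_*(N^{-3/2}).
\end{multline*}
Take the expectation of the bracket using \eqref{eq:m1} and \eqref{eq:m2}. The terms in $\E A^2$ cancel. The coefficients of $\gamma_1$, $\gamma_2$ and $\omega^2$ are, respectively,
\begin{gather*}
\frac{\delta+\zeta}2=\frac t2,\qquad 1+\zeta\delta+H_2(\zeta)=t\zeta,\\
-\frac{3\delta+\zeta\delta^2+H_3(t)-H_3(\zeta)}2=-\frac{t\delta(3t-2\delta)}2 .
\end{gather*}
By Lemma~\ref{lem:average}(i), $\E L=\frac1{12}+\frac12\E\rho(t\sigma+t\omega Z)+O(N^{-1/2})$. So the bracket has expectation $K(t)+O(N^{-1/2})$, which proves \eqref{eq:goal}. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:loss}.}
The common odds ratio gives $\tau_i=(u_i+\tau_i^2)\tanh\beta$. Since $\tau_i^2\le u_i$, we get $|\tau_i|\le2|\beta|u_i$. Thus \eqref{eq:A} holds with $2M$ in place of $M$, and $\tau_i=\beta u_i(1+O(1/N))$.

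Put $\delta_0:=\beta\sqrt U$ and $\varepsilon:=(1+\Delta)/\sqrt N$. Note that $\sqrt{(1+\Delta)/N}\le\varepsilon$. Because $\|\bS\vv\|^2\le2\Delta$, the triangle inequality gives $|s-2\sqrt{U(\omega_0^2+q)}|\le\sqrt{2\Delta}$. Hence
\[
\delta=\delta_0+O(\varepsilon),\qquad \sigma=\sqrt U+O(\varepsilon),\qquad \omega=\sqrt{\omega_0^2+q}+O(\varepsilon).
\]
Write $X\equiv X'$ if $X-X'$ equals a bounded quantity that does not depend on the design, plus $O(\varepsilon)$. From \eqref{eq:gammas},
\[
\gamma_1\equiv\beta^2Q=2\delta_0^2q,\qquad \gamma_2\equiv\beta Q/\sqrt U=2\delta_0q,\qquad\text{and also}\qquad \omega^2\equiv q .
\]
Let $\tilde\vv$ be $\vv$ centered within blocks. Then $\W^\top\vv=\W^\top\tilde\vv$ and $\|\tilde\vv\|_1\le\sqrt{N\Delta}$. Lemma~\ref{lem:cond}(i) and Cauchy's estimate give $\operatorname{cum}_4(\W^\top\vv)=O(\sqrt{N\Delta})$. So \eqref{eq:kappas} shows that $\kappa_3/\sigma\equiv0$ and $\kappa_4/\sigma^2\equiv0$, and that $K(\pm z)=O(1)$.

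The coefficient of $q$ in the first three terms of $K(t)$ is
\[
t\delta_0^2+2t\delta_0(t-\delta_0)-\tfrac12t\delta_0(3t-2\delta_0)=\tfrac12t^2\delta_0 .
\]
As $\rho$ is even and Lipschitz, it follows that
\[
K(\pm z)\equiv\frac{\delta_0}2\,\Theta\big(z^2(\omega_0^2+q)\big),\qquad \Theta(y):=y+\E\rho\big(z\sqrt U+\sqrt y\,Z\big).
\]
The Fourier series $\rho(a)=\frac16-\sum_{k\ge1}\cos(2\pi ka)/(\pi k)^2$ and Poisson summation give, for $y>0$,
\[
\Theta'(y)=1+2\sum_{k\ge1}e^{-2\pi^2k^2y}\cos(2\pi kz\sqrt U)=\vartheta(z\sqrt U,y).
\]
Thus $\LL-\Delta=\Theta(z^2(\omega_0^2+q))-\Theta(z^2\omega_0^2)$, and $K(\pm z)\equiv\delta_0(\LL-\Delta)/2$. Since $0\le\rho\le1/4$ and $Q\le U/4$, we also get the bound $0<\LL-\Delta\le z^2/8+1/4$ of Remark~\ref{rem:many}.

Next,
\[
\delta=\frac{\beta U}{\sqrt{U+\Delta}}\left(1+\frac{a'_N}N+O\!\left(\frac{1+\Delta}{N^2}\right)\right),
\]
where $a'_N$ is bounded and does not depend on the design. Since $\Pi'(\delta)=\varphi(z-\delta)-\varphi(z+\delta)$, Theorem~\ref{thm:power} becomes
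\[
\Pow=\Pi\!\left(\frac{\beta U}{\sqrt{U+\Delta}}\right)-\frac{\delta_0\Pi'(\delta_0)}{2U}(\LL-\Delta)+\frac{a_N}N+O(\varepsilon/N).
\]
By Taylor's formula, the first two terms equal $\Pi(\beta U/\sqrt{U+\LL})+O((1+\Delta)/N^2)$. This proves the expansion.

All losses lie in $[0,CN]$. On this interval the derivative of $y\mapsto\Pi(\beta U/\sqrt{U+y})$ lies between $-C/N$ and $-1/(CN)$. Comparing a most powerful design with a design of loss $\LL_{\min}$, and using $\Delta\le\LL$, gives $\LL-\LL_{\min}\le C(1+\LL)/\sqrt N$. The last assertion follows. The same comparison proves the claim about pairings in Remark~\ref{rem:many}. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:opt}.}
Theorem~\ref{thm:loss} applies. We have $v_i=f_N(x_i)$, where $f_N\to f$ and $f_N'\to f'=u\lambda'$ uniformly. By \eqref{eq:spacing}, $x_i=i/N+o(1)$ uniformly in $i$. Hence $U\sim N\bar u$, and $\omega_0^2$ has a positive limit. The integrand in \eqref{eq:loss} is therefore Lipschitz in $y$ and lies between two positive constants. Consequently
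\begin{equation}\label{eq:linear}
\LL\ge\Delta+q/C\qquad\text{and}\qquad \LL=\Delta+z^2\vartheta_Nq\,(1+O(q)).
\end{equation}
Let $r_i$ be the size of the block containing $i$, divided by $m^*(x_i)$. Put
\[
w_i:=\frac{z^2\vartheta_Nu(x_i)^2}{4N\bar u\,m^*(x_i)},\qquad \LL^*:=3\sum_iw_i .
\]
Each $w_i$ is of exact order $N^{-4/3}$, so $\LL^*$ is of exact order $N^{-1/3}$.

\emph{Lower bound.} Consider designs with $\LL=O(N^{-1/3})$. Block $b$ contributes
\[
\Delta_b=\frac1{m_b-1}\sum_{i<j\in I_b}(v_j-v_i)^2\ \ge\ \frac12\max_{i,j\in I_b}(v_j-v_i)^2
\]
to $\Delta$. So the covariate range of every block is $O(N^{-1/6})$. On each block, $u$, $f_N'$ and $m^*$ are then constant up to a factor $1+o(1)$, uniformly in $b$. By \eqref{eq:spacing},
\[
N^2(x_j-x_i)^2=(j-i)^2+o\big((j-i)^2+N^{2/3}\big).
\]
For any $m$ distinct integers, $\sum_{i<j}(j-i)^2\ge m^2(m^2-1)/12$, with equality when they are consecutive. Thus, for any covariate value $x$ in block $b$,
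\[
\Delta_b\ge(1-o(1))\frac{f'(x)^2m_b^3}{12N^2}-o(m_bN^{-4/3}).
\]
The same block contributes $(1+o(1))u(x)^2m_b/(m_b-1)$ to $Q$. Divide each block's contributions equally among its subjects. By \eqref{eq:linear} and \eqref{eq:mstar},
\begin{equation}\label{eq:lower}
\LL\ge(1-o(1))\sum_iw_i\left(r_i^2+\frac2{r_i}\right)-o(N^{-1/3}).
\end{equation}
The function $g(r):=r^2+2/r-3$ is nonnegative on $(0,\infty)$ and vanishes only at $r=1$. So $\LL\ge(1-o(1))\LL^*$.

\emph{Upper bound.} In the design of part (ii), the blocks are consecutive and have sizes of order $N^{1/3}$. So the calculation above gives equality in \eqref{eq:lower}, up to errors of the same form. Also $r_i\to1$ uniformly outside the last block, and $r_i$ is bounded above and below in the last block. This design therefore has $\LL\sim\LL^*$, and hence $\LL_{\min}\sim\LL^*$.

\emph{Conclusion.} By Theorem~\ref{thm:loss}, a most powerful design has $\LL=\LL_{\min}+O(N^{-1/2})\sim\LL^*$. The expansion in that theorem now gives (ii).

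For a most powerful design, \eqref{eq:lower} gives $N^{-1}\sum_ig(r_i)\to0$. This proves the statement about block sizes. For each $\epsilon>0$ there is a constant $C_\epsilon$ with $|1/r-1|\le\epsilon+C_\epsilon g(r)$ for all $r>0$. Therefore
\[
B=\sum_i\frac1{r_im^*(x_i)}\sim\sum_i\frac1{m^*(x_i)}\sim N\int_0^1\frac{dx}{m^*(x)},
\]
which completes (i).

If the block sizes are bounded, then $q$ is bounded away from zero, and by \eqref{eq:linear} so is $\LL$. For consecutive pairs, $\Delta\le C\max_i(x_{i+1}-x_i)\to0$ and $q\to q_2$. Part (iii) follows from Theorem~\ref{thm:loss}, since a most powerful design has $\LL\to0$. \qed

\subsection{Lemmas}\label{sec:lemmas}

The first lemma uses the half-plane property of elementary symmetric polynomials \citep[see][]{BBL2009}. It also uses the known principle that a zero-free region controls cumulants \citep[see][]{LPRS2016}.

\begin{lemma}\label{lem:cond}
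Assume \eqref{eq:A}.
\begin{enumerate}[(i)]
\item The function $\Lambda(\ba):=\log\E e^{\ba^\top\W}$ is analytic and even on $\{\ba\in\mathbb C^N:\|\ba\|_\infty<\pi/4\}$. If $\|\ba\|_\infty\le1/3$, then $|\Lambda(\ba)|\le4\|\ba\|_1$.
\item Given $\Y=\y$, the variable $(S+R)/2$ is distributed as a sum of independent Bernoulli variables. With $k_4^0:=\operatorname{cum}_4(\W'^\top\y)$, we have, uniformly in $\y$,
\[
k_2=V+O(1),\qquad k_3=O(\sqrt N),\qquad k_4=k_4^0+O(1)=O(N).
\]
\item For each $r$, the $r$th absolute moments of $A$, $D$ and $(V-\sigma^2)/\sqrt N$ are bounded by a constant depending only on $r$ and $M$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:cond}.}
Let $e_k$ be the $k$th elementary symmetric polynomial. Suppose that $\theta_1,\ldots,\theta_m$ lie in an open half-plane whose boundary passes through 0. Then $e_k(\theta_1,\ldots,\theta_m)\ne0$. Indeed, this number is a positive multiple of the $(m-k)$th derivative of $\prod_i(x+\theta_i)$ at $x=0$, and the Gauss--Lucas theorem places the zeros of that derivative in the opposite open half-plane.

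\emph{Part (i).} Up to a positive constant,
\[
\E e^{\ba^\top\W}=e^{-\sum_ia_i}\prod_be_{m_b/2}\big((e^{2a_i})_{i\in I_b}\big).
\]
This does not vanish when $\|\ba\|_\infty<\pi/4$. So $\Lambda$ is analytic there, with $\Lambda(\bv0)=0$, and it is even because $\W$ is symmetric. Also $\operatorname{Re}\Lambda(\ba)\le\|\ba\|_1$. The Borel--Carath\'eodory inequality for $\theta\mapsto\Lambda(\theta\ba)$ on $|\theta|\le2$ gives the bound.

\emph{Part (ii).} By Bayes' rule, $\PP(\W=\bv w\mid\Y=\y)$ is proportional to $\PP(\W=\bv w)e^{\ba^\top\bv w}$, where
\[
a_i=a_i(y_i):=\operatorname{artanh}\frac{\tau_i(y_i-v_i)}{u_i}=O(N^{-1/2}).
\]
The variable $(S+R)/2$ counts the treated responders. Its conditional generating function at $\theta$ is proportional to $\prod_be_{m_b/2}((e^{2a_i}\theta^{y_i})_{i\in I_b})$. If $\theta\notin(-\infty,0]$, all the arguments lie in a common open half-plane. So the zeros of this polynomial are real and nonpositive, and it factors into Bernoulli generating functions.

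Write $\ba=\epsilon\tilde\ba$, with $\epsilon=O(N^{-1/2})$ and $\|\tilde\ba\|_\infty\le1$. Put $g(\theta,\theta'):=\Lambda(\theta\y+\theta'\tilde\ba)$, so that $k_r=\partial_\theta^rg(0,\epsilon)$. By (i) and Cauchy's estimates, all derivatives of $g$ of order at most six are $O(N)$ for $|\theta|,|\theta'|\le1/12$. Those of odd total order vanish at the origin. Taylor's formula in $\epsilon$ gives the stated estimates, and also
\begin{equation}\label{eq:k1}
k_1=\y^\top\bS\ba+O(N^{-1/2}).
\end{equation}

\emph{Part (iii).} Suppose that $F(\y)$ changes by at most $c$ when one coordinate changes. Given $\W$, McDiarmid's inequality bounds the $L^r$ norm of $F(\Y)-\E[F(\Y)\mid\W]$ by $C_rc\sqrt N$. A coordinatewise coupling shows that any two values of $\E[F(\Y)\mid\W]$ differ by at most $2c\|\btau\|_1\le Cc\sqrt N$. So $F(\Y)-\E F(\Y)$ has $L^r$ norm at most $C_rc\sqrt N$.

Apply this to $V$, with $c=1$, and to $\y^\top\bS\ba(\y)$, with $c=O(N^{-1/2})$. The result follows from $\gamma_1=O(1)$, from \eqref{eq:k1}, and from $|D|\le|V-\sigma^2|/\sigma$. \qed

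\medskip
The next lemma is a form of the classical lattice expansion \citep{Esseen1945,KM1990}. We include a proof because uniformity is essential here.

\begin{lemma}\label{lem:lattice}
Let $S=2X-j$, where $j$ is an integer and $X$ is a sum of independent Bernoulli variables. Let $k_r$ be the cumulants of $S$, and suppose that $\varsigma:=\sqrt{k_2}\ge1$ and $|k_3|\le C_0\varsigma$. For real $c$, put $x:=(c-k_1)/\varsigma$. With constants depending only on $C_0$:
\begin{enumerate}[(i)]
\item $\PP(S+J\le c)$ equals
\[
\Phi(x)-\varphi(x)\left[\frac{k_3H_2(x)}{6\varsigma^3}+\frac{k_4H_3(x)}{24\varsigma^4}+\frac x{\varsigma^2}\left(2\rho\Big(\frac{c+j+1}2\Big)-\frac16\right)\right]+O(\varsigma^{-3});
\]
\item $\PP(S\le c)=\Phi(x)+2\varsigma^{-1}\varphi(x)\,\psi\big((c+j)/2\big)+O(\varsigma^{-2})$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:lattice}.}
We may assume that $\varsigma$ is large. Call $c$ a \emph{midpoint} if $c+j$ is an odd integer. For odd $k$ we have $\int_{-\pi/2}^{\pi/2}\sin(k\theta)/\sin\theta\,d\theta=\pi\operatorname{sign}k$. So at a midpoint,
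\[
\PP(S\le c)=\frac12-\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\frac{\operatorname{Im}\E e^{\mathrm i\theta(S-c)}}{\sin\theta}\,d\theta .
\]
If $p_i$ are the Bernoulli parameters, then
\[
|\E e^{\mathrm i\theta S}|^2=\prod_i\big(1-4p_i(1-p_i)\sin^2\theta\big)\le e^{-\varsigma^2\sin^2\theta}.
\]
Hence the range $|\theta|>\varsigma^{-2/3}$ contributes $O(\varsigma^{-3})$. Near zero, the fourth and fifth derivatives of $\log(1-p+pe^{2\mathrm i\theta})$ are $O(p(1-p))$. Thus $k_4=O(\varsigma^2)$, and for $|\theta|\le\varsigma^{-2/3}$,
\[
\frac\theta{\sin\theta}\E e^{\mathrm i\theta(S-k_1)}=e^{-\varsigma^2\theta^2/2}\left[1+\frac{\theta^2}6+\frac{k_3(\mathrm i\theta)^3}6+\frac{k_4\theta^4}{24}+O\!\left(\frac{|\varsigma\theta|^4+|\varsigma\theta|^8}{\varsigma^3}\right)\right].
\]
Fourier inversion gives $\PP(S\le c)=F(c)+O(\varsigma^{-3})$ at midpoints, where
\[
F(c):=\Phi(x)-\varphi(x)\left[\frac{k_3H_2(x)}{6\varsigma^3}+\frac{k_4H_3(x)}{24\varsigma^4}-\frac x{6\varsigma^2}\right].
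\]

The distribution function of $S+J$ agrees with that of $S$ at midpoints and is linear between them. The corresponding linear interpolant of $F$ is
\[
F(c)+2\rho\big((c+j+1)/2\big)F''(c)+O(\|F'''\|_\infty).
\]
Since $F''(c)=-x\varphi(x)/\varsigma^2+O(\varsigma^{-4})$ and $F'''=O(\varsigma^{-3})$, part (i) follows. For (ii), note that $\PP(S\le c)=\PP(S\le c')$ for the midpoint $c':=c+2\psi((c+j)/2)$, and expand $F(c')$ around $c$. \qed

\medskip
To average the periodic terms we need a normal approximation for $V$. Its proof uses Stein's method with discrete integration by parts, as in \citet{NPR2010}, and the concentration argument described by \citet{CGS2011}.

\begin{lemma}\label{lem:stein}
Let the $Y_i$ be independent Bernoulli$(p_i)$ variables, and in this lemma write $\nu=\nu(\p)$ and $s=s(\p)>0$. The following hold with an absolute constant $C$.
\begin{enumerate}[(i)]
\item If $h$ is 1-Lipschitz, then $|\E h(V)-\E h(\nu+sZ)|\le C$.
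\item If $|h|\le1$ and $h$ has total variation at most 1 on every interval of length $s$, then
\[
|\E h(V)-\E h(\nu+sZ)|+\E\sup_{|y|\le1}|h(V+y)-h(V)|\le C/s .
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:stein}.}
We also drop $\p$ from $u_i(\p)$ and $\ell_i(\p)$. Let $\nabla_iF$ be the value of $F$ at $Y_i=1$ minus its value at $Y_i=0$. Then $\E\xi_iF=u_i\E\nabla_iF$, and the Efron--Stein inequality reads $\Var F\le\sum_iu_i\E(\nabla_iF)^2$.

Put $d_i:=\nabla_iV=1+2\sum_{j\ne i}\Sigma_{ij}Y_j$. It lies in $[-1,1]$ and does not depend on $Y_i$. By \eqref{eq:hoeff},
\[
\sum_i\xi_id_i=F_1+2F_2,\qquad V-\nu=\frac12\sum_i\xi_i(\ell_i+d_i).
\]
Define $\Gamma_1:=\sum_iu_i\ell_id_i$ and $\Gamma_2:=\sum_iu_id_i^2$. Then $\E\Gamma_1=\E F_1^2$ and $\E\Gamma_2=\E F_1^2+2\E F_2^2$. So $\E(\Gamma_1+\Gamma_2)=2s^2$ and $s^2\le\E\Gamma_2\le2s^2$. For $i\neq j$ we have $\nabla_jd_i=2\Sigma_{ij}$. Jensen's inequality with the weights $|\Sigma_{ij}|$ gives
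\[
(\nabla_j\Gamma_1)^2+(\nabla_j\Gamma_2)^2\le C\sum_{i:\,i\ne j}|\Sigma_{ij}|\,u_i\,(\ell_i^2+d_i^2+\Sigma_{ij}^2).
\]
Multiply by $u_j$, take expectations and sum over $j$. The result is
\begin{equation}\label{eq:varG}
\Var\Gamma_1+\Var\Gamma_2\le Cs^2 .
\end{equation}

Let $X:=(V-\nu)/s$ and $\epsilon:=1/s$. If $g$ is absolutely continuous, then $\nabla_ig(X)=\epsilon d_i\bar g_i$, where $\bar g_i$ is an average of $g'$ over a subinterval of $[X-\epsilon,X+\epsilon]$. Thus
\[
\E Xg(X)=\frac{\epsilon^2}2\sum_iu_i\E\big[(\ell_i+d_i)d_i\bar g_i\big].
\]
Replace $\bar g_i$ by $g'(X)$. Using $\frac12\sum_iu_i|(\ell_i+d_i)d_i|\le s^2+\Gamma_2$ and \eqref{eq:varG}, we get
\begin{equation}\label{eq:stein}
\big|\E[g'(X)-Xg(X)]\big|\le C\epsilon\|g'\|_\infty+3\,\E\sup_{|y|\le\epsilon}|g'(X+y)-g'(X)| .
\end{equation}

Put $\tilde h(x):=h(\nu+sx)$. Let $g$ be the bounded solution of $g'(x)-xg(x)=\tilde h(x)-\E\tilde h(Z)$, with $g'$ defined everywhere by this equation. We use the standard bounds \citep[Lemma 2.4]{CGS2011}
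\[
\|g\|_\infty+\|g'\|_\infty\le C\|\tilde h\|_\infty,\qquad \|g'\|_\infty+\|g''\|_\infty\le C\|\tilde h'\|_\infty,
\]
valid for bounded and for Lipschitz $\tilde h$, respectively. In case (i), $\|\tilde h'\|_\infty\le s$, and \eqref{eq:stein} gives the claim.

In case (ii) we may assume $s\ge1$. Let $\Omega$ be the nondecreasing function with $\Omega(0)=0$ whose increments are the total variation of $\tilde h$. Then $|\Omega(x)|\le1+|x|$, and $T:=\Omega(X+\epsilon)-\Omega(X-\epsilon)$ lies in $[0,2]$. The supremum in (ii) is at most $T$. By the equation for $g$, the supremum in \eqref{eq:stein} is at most $T+C\epsilon(1+|X|)$. It remains to show that $\E T\le C\epsilon$.

Let $\chi(x):=\int_{x-2\epsilon}^{x+2\epsilon}\Omega(y)\,dy$. Then $|\chi(x)|\le C\epsilon(1+|x|)$, and $\chi'\ge T$ almost everywhere on $[X-\epsilon,X+\epsilon]$. Hence, by the Cauchy--Schwarz inequality,
\[
\epsilon\,\E\Gamma_2T\le\sum_iu_i\E[d_i\nabla_i\chi(X)]=\E[(F_1+2F_2)\chi(X)]\le C .
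\]
Finally, \eqref{eq:varG} gives $s^2\E T\le\E\Gamma_2T+2\sqrt{\Var\Gamma_2}\le Cs$. \qed

\begin{lemma}\label{lem:average}
Assume \eqref{eq:A} and let $|t|\le\max(M,z)$. With $d$ as in Theorem~\ref{thm:cdf}:
\begin{enumerate}[(i)]
\item $2\E\rho\big((t\sqrt V+R+1)/2\big)=\frac14+\frac12\E\rho(t\sigma+t\omega Z)+O(N^{-1/2})$;
\item $\big|2\E\psi\big((t\sqrt V+R)/2\big)-\Psi(t\sigma,t\omega)\big|\le C\min\big\{1,\ 1/s,\ (1+s)/(d\sqrt N)\big\}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:average}.}
Put $r(y):=\sqrt{\max(y,\sigma^2/2)}$. This function is nondecreasing and $(1/\sigma)$-Lipschitz, and $r(V)=\sqrt V$ on $\mathcal E$. For $g=\rho$ or $g=\psi$, let $h_j(y):=g((t\,r(y)+j)/2)$. It depends on the integer $j$ only through its parity. Direct calculation gives
\[
h:=h_0+h_1=\begin{cases}\frac14+\frac12\rho(t\,r(\cdot)),&g=\rho,\\[2pt] \psi(t\,r(\cdot)),&g=\psi.\end{cases}
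\]

\emph{Step 1: removing the parity.} Given $\W$, generate $Y_i$ as follows. With probability $2\min(p_i,1-p_i)$, which is at least $u_i$, toss a fair coin. Otherwise take the more likely value. Let $\Y'$ be obtained by reversing the first fair coin, if there is one, and let $V'$ be its value of $V$. Then $\Y'$ has the same law as $\Y$, and $|V'-V|\le1$. Except with probability at most $e^{-U}$, the parity of $R$ changes. So, for $j=0,1$,
\begin{equation}\label{eq:flip}
|2\E h_{R+j}(V)-\E h(V)|\le\sum_{k=0}^1\E|h_k(V')-h_k(V)|+Ce^{-U}.
\end{equation}

\emph{Step 2: linearizing the square root.} Put $\epsilon:=\omega/(2\sigma)=O(N^{-1/2})$, so that $(\sigma+\omega y)^2=\sigma^2+s(y+\epsilon y^2)$. On $|y|\le1/(8\epsilon)$, the variable $(r(\sigma^2+sZ)-\sigma)/\omega$ has density $(1+2\epsilon y)\varphi(y+\epsilon y^2)$. This differs from $\varphi(y)$ by at most $C\epsilon(1+|y|^3)\varphi(7y/8)$. The total variation distance between this variable and $Z$ is therefore $O(\epsilon)$. Hence
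\begin{equation}\label{eq:sqrt}
\E g\big(t\,r(\sigma^2+sZ)\big)=\E g(t\sigma+t\omega Z)+O(N^{-1/2}).
\end{equation}

\emph{Step 3: part (i).} For $g=\rho$, the functions $h_j$ have Lipschitz constant $O(N^{-1/2})$. So the right side of \eqref{eq:flip} is $O(N^{-1/2})$. Apply Lemma~\ref{lem:stein}(i) given $\W$, and then \eqref{eq:stable}:
\[
\E h(V)=\E h(\nu_W+s_WZ)+O(N^{-1/2})=\E h(\sigma^2+sZ)+O(N^{-1/2}).
\]
Equation \eqref{eq:sqrt} completes the proof of (i).

\emph{Step 4: part (ii).} Let $g=\psi$. The bound $C$ is trivial. For the bound $C/s$ we may assume that $s$ is so large that $s/2\le s_W\le2s$, by \eqref{eq:stable}. Since $s_W\le C\sqrt N$, each $h_j$ has total variation $O(1)$ on intervals of length $s_W$. Lemma~\ref{lem:stein}(ii), applied given $\W$, shows that the right side of \eqref{eq:flip} is $O(1/s)$ and that
\[
\E h(V)=\E h(\nu_W+s_WZ)+O(1/s).
\]
Given $\W$, the total variation distance between the normal laws of $\nu_W+s_WZ$ and $\sigma^2+sZ$ is at most $C(|\nu_W-\sigma^2|+|s_W-s|)/s$. Its expectation is $O(1/s)$ by \eqref{eq:stable}. Together with \eqref{eq:sqrt} and $N^{-1/2}=O(1/s)$, this gives the bound $C/s$.

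For the last bound, suppose that $d>0$. The functions $\psi(a)$, $\psi(a/2)$ and $\psi((a+1)/2)$ jump only at integers. Each of them therefore differs from its value at $t\sigma$ by at most $|a-t\sigma|/d$. It follows that the right side of \eqref{eq:flip} and $|\E h(V)-\psi(t\sigma)|$ are both at most
\[
\frac{C\,(1+\E|V-\sigma^2|)}{d\sqrt N}\le\frac{C(1+s)}{d\sqrt N},
\]
where we used \eqref{eq:stable}. Likewise $|\Psi(t\sigma,t\omega)-\psi(t\sigma)|\le C\omega/d\le Cs/(d\sqrt N)$. This proves the last bound. \qed

\end{document}
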